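# On consensus by noise alone: the scale-invariant laws that work on every switching network are rectified

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which local laws let a network agree when its only control input is zero-mean Itô noise. The agents are identical scalar integrators. Each sets its noise intensity as a memoryless, Lipschitz and scale-invariant function of the relative states of its neighbors, and the noise sources may be common or independent. We prove that such a law gives almost sure consensus on every persistently strongly connected switching network if and only if it is *rectified*. Up to reversing the sign of the states, this means that an agent with no lower neighbor is silent, while an agent with a lower neighbor and no higher one is not. The agreed value is then the smallest or the largest initial state. Every other law, including the Laplacian one, fails on some undirected periodic network, and on some directed periodic network with any prescribed dwell time.

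We then use rectified noise of intensity $\sigma^*$ to synchronize nonlinear nodes. For scalar nodes with one-sided Lipschitz constant $K_f$, the condition $(\sigma^*)^2>2K_f$ is sufficient and sharp on every fixed strongly connected digraph. A size-dependent condition covers a class of vector nodes that includes FitzHugh–Nagumo oscillators.

## 1. Introduction

Consensus and synchronization are usually obtained by pulling each agent towards its neighbors. Diffusive coupling owes much of its success to its universality: one local rule works on every switching network that is connected uniformly over time [8, 9].

Multiplicative Itô noise can also stabilize a system [2]. Russo and Shorten [1] proposed to use it as a distributed control input, injecting into node $i$ the signal
$$\sigma^*\sum_{j\in\mathcal N_i}(x_j-x_i)\,db. \tag{1}$$
Their noise layer is fixed and undirected, and all nodes share the Brownian motion $b$. In their sufficient condition, noise helps only when the Laplacian eigenratio of the layer is below $\sqrt2$. They leave switching and directed topologies as an open direction.

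Several other works show that noise can coordinate a network. Li, Wu and Zhang [3] observed that relative-state-dependent noise can favor almost sure consensus on fixed undirected graphs. Conditions for nonlinear nodes are given in [4, 5], and contraction under common noise is characterized in [6]. Worsfold and Rogers [7] study all-to-all phase oscillators coupled only through the intensities of independent noises. These works analyze given couplings. To our knowledge, it was not known whether any noise law is universal in the way that diffusive coupling is.

In this paper we find all the universal laws in a natural class, namely the anonymous, memoryless, Lipschitz laws for scalar agents that do not depend on the origin or unit of measurement. They are exactly the rectified ones (Theorem 1). Within this class, therefore, noise can guarantee agreement on every switching network only by making everyone adopt an extreme value. Part of the obstruction holds far more generally, for vector states and for arbitrary adapted intensities that are comparable to the observed disagreement (Theorem 2).

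We then show that rectified noise is an effective control input, even with independent sources. For scalar nonlinear nodes on a fixed strongly connected digraph, its synchronization threshold does not depend on the graph (Theorem 3). Theorem 4 treats vector nodes.

Deterministic min- and max-consensus protocols are classical [9, 10], and noise proportional to the distance from a preferred point is used in consensus-based optimization [11]. The main new point is that extremal laws are *forced*. One step of the proof adapts the tail analysis of branching random walks and smoothing transforms [12, 13].

Sections 2 and 3 contain the preliminaries and the problem. The characterization is proved in Section 4 and discussed in Section 5. Section 6 deals with nonlinear nodes and Section 7 with collective decisions.

## 2. Mathematical Preliminaries

### 2.1. Notation

The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. We put $a^\pm=\max(\pm a,0)$ and $\log^\pm a=(\log a)^\pm$. The *disagreement* of $X=(x_1,\dots,x_N)$ is $\delta(X)=\max_{i,j}|x_i-x_j|$.

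We write $R'\succeq R$ if $\mathbb E(\log^-(R'/R))^2$ is bounded by a constant that does not depend on the initial state. This relation is transitive, and it is preserved by finite minima on the left.

### 2.2. Stochastic differential equations

All equations are in the Itô sense. We use the following standard facts [2].

- A nonnegative continuous local martingale converges almost surely (a.s.) and has finite total quadratic variation.
- A nonnegative continuous supermartingale that reaches zero stays there.
- Martingale differences that are bounded in $L^2$ obey the strong law of large numbers.

**Lemma 1.** *Let $dx_i=a_i\,dt+\gamma_i\,db_i$, $i=1,\dots,N$, be scalar processes with pathwise locally bounded drifts. Let $m=\min_ix_i$, and assume that $|\gamma_i|\le L(x_i-m)$. Then $dm=\bar a\,dt$, where $\bar a$ is the average of $a_i$ over the indices with $x_i=m$.*

*Proof.* Apply Itô's formula to $m_\beta=-\beta^{-1}\log\sum_ie^{-\beta x_i}$. Its gradient is a probability vector with $\pi_i\le e^{-\beta(x_i-m)}$, and its Hessian is $-\beta(\operatorname{diag}\pi-\pi\pi^T)$. We have $\pi_i|\gamma_i|\le L/\beta$ and $\beta\pi_i\gamma_i^2\le L^2/\beta$. So the martingale integrands and the second-order term are uniformly $O(1/\beta)$. As $\beta\to\infty$, $m_\beta\to m$ and $\pi$ tends to the uniform distribution on the minimizers. Dominated convergence gives the claim. ∎

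**Lemma 2.** *If $\lambda$ is a nondegenerate lognormal variable, then $|\alpha\lambda+\beta|\succeq\max(|\alpha|,|\beta|)$, uniformly in $(\alpha,\beta)\ne(0,0)$.*

*Proof.* The event $|\alpha\lambda+\beta|\le\varepsilon\max(|\alpha|,|\beta|)$ has probability $O(\varepsilon)$. For $|\alpha|\ge|\beta|$ this holds because $\lambda$ has a bounded density. Otherwise it holds because $\log\lambda$ has one. ∎

We also need Chernoff's theorem [14], in the following form. If $\nu$ is a finite measure on $(0,\infty)$ with finite positive moments and $\nu((1,\infty))>0$, then
$$\lim_{m\to\infty}\big(\nu^{\otimes m}\{w_1\cdots w_m\ge1\}\big)^{1/m}=\inf_{p\ge0}\int w^p\,\nu(dw). \tag{2}$$

### 2.3. Complex networks

A *network* is a deterministic, piecewise constant family of loopless digraphs on $\{1,\dots,N\}$, with finitely many switches in bounded time. The arc $j\to i$ is active at time $t$ when $j\in\mathcal N_i(t)$, and we then say that $i$ *listens to* $j$. A *link* is a pair of opposite arcs. A network made of links is *undirected*.

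A network is *persistently strongly connected*, or simply *connected*, if the arcs that are active for an infinite total time form a strongly connected digraph. For a periodic network, this says that the union of the graphs over a period is strongly connected.

## 3. Problem statement

Fix $\varrho\in[0,1]$. Let $(b_1,\dots,b_N)$ be a Brownian motion with standard components and $d\langle b_i,b_j\rangle=\varrho\,dt$ for $i\ne j$. The sources are independent if $\varrho=0$ and common if $\varrho=1$. We consider
$$dx_i=g_{|\mathcal N_i(t)|}\big((x_j-x_i)_{j\in\mathcal N_i(t)}\big)\,db_i,\qquad x_i\in\mathbb R. \tag{3}$$

**Definition 1.** A *noise law* is a family $g=(g_d)_{d\ge1}$ of Lipschitz functions $g_d:\mathbb R^d\to\mathbb R$ that are symmetric in their arguments and satisfy $g_d(\lambda y)=\lambda g_d(y)$ for $\lambda\ge0$. We put $g_0=0$.

Symmetry says that the agents are anonymous. Homogeneity says that (3) does not depend on the unit of measurement. Each $g_d$ may be designed separately, and (1) is the case $g_d(y)=\sigma^*\sum_ky_k$, $\varrho=1$.

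**Definition 2.** A system achieves *consensus* if $\delta(X(t))\to0$ a.s. from every initial state. Following [1], it achieves *complete stochastic synchronization* if $\limsup_{t\to\infty}t^{-1}\log\delta(X(t))<0$ a.s. from every initial state.

**Definition 3.** A noise law is of *min type* if, for every $d\geq1$,
$$g_d(y)=0\ \text{ for } y\in[0,\infty)^d,\qquad g_d(y)\ne0\ \text{ for } y\in(-\infty,0]^d\setminus\{0\}. \tag{4}$$
It is of *max type* if the reflected law $y\mapsto-g_d(-y)$, which governs $-X$, is of min type. In either case it is *rectified*.

Condition (4) leaves $g_d$ free at vectors with entries of both signs.

## 4. A necessary and sufficient condition for consensus by noise

**Theorem 1.** *Fix $\varrho\in[0,1]$ and $\tau>0$. For a noise law $g$, the following are equivalent, where networks of all sizes are allowed.*

*(a) System (3) achieves consensus on every undirected, periodic, connected network.*

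*(b) It achieves consensus on every periodic connected network that switches only at multiples of $\tau$.*

*(c) It achieves consensus on every connected network.*

*(d) The law $g$ is rectified.*

*For a law of min (max) type on a connected network, all states tend a.s. to the smallest (largest) initial state. If the network is periodic, complete stochastic synchronization holds.*

Clearly (c) implies (a) and (b). We first prove that (d) implies (c) and the last two claims. Sections 4.2–4.4 show that each of (a) and (b) implies (d).

### 4.1. Rectified laws achieve consensus

Let $g$ be of min type, and put $m=\min_ix_i$ and $z_i=x_i-m$. Since $g_d(y)=g_d(y)-g_d(y^+)$, the noise coefficient $\gamma_i$ of node $i$ satisfies $|\gamma_i|\le Lz_i$ for some $L$. By Lemma 1, $m$ is constant. Thus each $z_i$ is a nonnegative martingale. It has a limit $z_i^\infty$, and $\int_0^\infty\gamma_i^2dt<\infty$ a.s. An initial minimizer has $z_i\equiv0$.

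Suppose that $\max_iz_i^\infty>0$. The maximizers form a proper subset of the nodes, so some persistent arc $j\to i$ enters this subset from outside. Some set $J\ni j$ equals $\mathcal N_i(t)$ for an infinite total time. The vector $(z_k^\infty-z_i^\infty)_{k\in J}$ is nonpositive and nonzero. By (4), $|\gamma_i|$ is bounded away from zero at all sufficiently late such times. This contradicts $\int\gamma_i^2dt<\infty$, so $x_i\to m$ for every $i$.

Now let the network have period $T$, and put $\Sigma=\sum_iz_i$. The functions $X(0)\mapsto\mathbb E\sqrt{\Sigma(kT)}$ are continuous. They decrease to zero, because $\sqrt\Sigma$ is an $L^2$-bounded supermartingale that tends to zero. By Dini's theorem, one of them, with index $k_0$, is at most $1/2$ on the compact set $\{m=0,\Sigma=1\}$. Homogeneity and the Markov property give
$$\mathbb E\sqrt{\Sigma(jk_0T)}\le2^{-j}\sqrt{\Sigma(0)}.$$
The maximal inequality and the Borel–Cantelli lemma now give a.s. exponential decay.

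### 4.2. Two-sided noise fails on an undirected network

The next result needs neither anonymity nor homogeneity. The agents may use memory and global information.

**Theorem 2.** *Let $n\ge1$ and $0<c\le C$. There are $N$ and $h>0$ with the following property. Activate the links of the complete graph on $N$ nodes cyclically, one at a time, each for a time $h$. Let $dx_i=G_i(t)\,dB$ in $\mathbb R^n$, where $B$ is a standard vector Brownian motion and the $G_i$ are progressively measurable. Assume that $G_i=0$ when $i$ is not on the active link, and that each endpoint $i$ of the active link $\{i,j\}$ satisfies:*

1. *$\|G_i\|_F\le C|x_i-x_j|$;*
2. *$\|G_i\|_F\ge c|x_i-x_j|$ whenever $|x_i-x_j|\le r_0$, where $r_0\in(0,\infty]$ is fixed.*

*If $\delta(X(0))>0$, then $\mathbb P(\delta(X(t))\to0)=0$. If also $r_0=\infty$, then $\liminf_{t\to\infty}t^{-1}\log\delta(X(t))>0$ a.s.*

*Proof.* Let $e_i=x_i-N^{-1}\sum_jx_j$ and $q=N^{-1}\sum_i|e_i|^2$. For $\varepsilon\in(0,1)$ put
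$$w_i=(|e_i|^2+\varepsilon q)^{1/2},\qquad\Phi=\sum_iw_i^{3/2}.$$
By homogeneity and Hypothesis 1, $\log\Phi$ has bounded drift and diffusion coefficients. Hence $e$ never vanishes, and the martingale part of $\log\Phi$ is $o(t)$ a.s.

**Estimate of the drift.** Each $w_k$ is the norm of a linear function of $X$, and the Hessian of $|u|^{3/2}$ is at least $\frac34|u|^{-1/2}I$. Writing $G$ for the stacked matrix and $\bar G=N^{-1}\sum_kG_k$, we get
$$\operatorname{tr}(G^T\Phi_{XX}G)\ge\tfrac34\sum_kw_k^{-1/2}\|G_k-\bar G\|_F^2.$$
Take $N\ge4C/c$. When the lower bound in Hypothesis 2 applies, $\|G_k-\bar G\|_F\ge\frac c2|x_i-x_j|$ at both endpoints of the active link. The drift of $\log\Phi$ is then at least
$$\ell_{ij}=|x_i-x_j|^2(\beta_i+\beta_j),\qquad \beta_i=\frac{3c^2}{32}\frac{w_i^{-1/2}}{\Phi}-C^2\frac{|\nabla_i\Phi|^2}{\Phi^2}.$$
The Appendix shows that, for small $\varepsilon$ and then large $N$,
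$$\sum_{i<j}\ell_{ij}\ge Nc^2/16\qquad\text{whenever }e\ne0. \tag{5}$$

**Averaging over a period.** Let $T=\binom N2h$, and let $\ell(t)$ be the value of $\ell_{ij}(X(t))$ for the active link. Each $\ell_{ij}$ is a smooth function of $e/|e|$. By Hypothesis 1, the conditional mean square of $|e(t)-e(kT)|/|e(kT)|$ is $O(h)$ for $t\in[kT,(k+1)T]$. Hence, given the past up to time $kT$, the integral of $\ell$ over the next period has mean at least $h(Nc^2/16-O(\sqrt h))$.

Choose $h$ so that this is positive. Since $\ell$ is bounded, the strong law gives $\liminf t^{-1}\int_0^t\ell\,ds>0$ a.s. So $\log\Phi$ grows linearly on the event that the lower bound in Hypothesis 2 applies at all large times. This event contains $\{\delta\to0\}$, and it is certain if $r_0=\infty$. As $\Phi$ is comparable to $\delta^{3/2}$, both claims follow. ∎

### 4.3. A criterion for divergence

We return to (3). A *program* $\mathcal A$ is a finite list of graphs, each held for one *slot* of length $\tau$. We write $\mathcal AX$ for the random state that it produces from $X$. Programs commute in law with translations and positive dilations of the states. They are continuous in probability in $X$, and $\mathbb E\,\delta(\mathcal AX)^2\le C_{\mathcal A}\,\delta(X)^2$.

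Split the nodes into two *pools* $P$ and $Q$. Let $S(X)$ be the sum of the disagreements within the two pools. Let $D(X)$ be either $\min_Px_i-\min_Qx_i$, or the difference between the states of a fixed node of $P$ and a fixed node of $Q$.

**Lemma 3.** *Assume that two programs $\mathcal F$ and $\mathcal A$ satisfy:*

*(H1) $D(\mathcal FX)=D(X)$, and $\mathbb E\sqrt{S(\mathcal F^kX)}\le\varepsilon_k\sqrt{S(X)}$ for all $X$, where $\varepsilon_k\to0$;*

*(H2) $|D(\mathcal AX)|\succeq|D(X)|$ on $\{D\ne0\}$;*

*(H3) $\mathbb E\log|D(\mathcal AX)|>0$ whenever $S(X)=0$ and $|D(X)|=1$.*

*For large $k$, repeat periodically $k$ runs of $\mathcal F$ followed by one run of $\mathcal A$. Then, from every state with $D\ne0$, the disagreement grows exponentially along the multiples of the period, a.s.*

*Proof.* Put $W=|D|+S$, so that $\delta\le W\le3\delta$. For $\kappa\in(0,1)$ let
$$V=(1+\kappa)\log|D|-\kappa\log W\le\log|D|.$$

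**Effect of $\mathcal A$.** Let $U=\log|D(\mathcal AX)/D(X)|$. Up to translation and dilation, only two states have $S=0\ne D$. By (H3), there is $H$ such that $\mathbb E\min(U,H)>0$ at both. By (H2), $\min(U,H)$ is bounded in $L^2$, so its mean is continuous in $X$. Thus there are $c,\eta>0$ such that $\mathbb E\min(U,H)\ge3c$ whenever $S\le\eta|D|$.

The increment of $V$ is at least
$$I_{\mathcal A}=(1+\kappa)\min(U,H)-\kappa\log^+\frac{W(\mathcal AX)}{W(X)}.$$
Its $L^2$ norm is bounded by a constant $C_1$. Fix $\kappa$ so small that $\mathbb EI_{\mathcal A}\ge2c$ whenever $S\le\eta|D|$.

**Effect of $\mathcal F^k$.** Define $\theta_0$ by $-\kappa\log\theta_0=C_1+2c$. Put $\theta=|D(X)|/W(X)$ and $\zeta=S(\mathcal F^kX)/W(X)$. The increment of $V$ is at least
$$I_{\mathcal F}=-\kappa\log\big(\max(\theta,\theta_0)+\zeta\big).$$
Since $\mathbb E\sqrt\zeta\le\varepsilon_k$, this variable is bounded in $L^2$. Jensen's inequality gives
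$$\mathbb EI_{\mathcal F}\ge-2\kappa\log\big(\sqrt{\max(\theta,\theta_0)}+\varepsilon_k\big).$$

**One period.** All error terms below are uniform in $X$ as $k\to\infty$. If $\theta\le\theta_0$, then $\mathbb EI_{\mathcal F}\ge C_1+2c-o(1)$. If $\theta>\theta_0$, then $\mathbb EI_{\mathcal F}\ge-o(1)$, and $\mathcal F^kX$ satisfies $S\le\eta|D|$ with probability at least $1-\varepsilon_k/\sqrt{\eta\theta_0}$.

In both cases $\mathbb E(I_{\mathcal F}+I_{\mathcal A})\ge2c-o(1)\ge c$ for large $k$. By the strong law, $V$ grows at least linearly, and hence so does $\log|D|$. ∎

### 4.4. Only rectified laws achieve consensus on all networks

Assume (a) or (b). The function $g_1$ is not identically zero, since otherwise two linked nodes would never move.

**Step 1: one of $g_1(1)$ and $g_1(-1)$ is zero.** Suppose not. Then Theorem 2 contradicts (a). It remains to contradict (b).

Consider a slot whose only arc is $j\to i$. It replaces $x_i$ by $x_j+\xi(x_i-x_j)$, where $\xi=\xi_+$ if $x_i>x_j$ and $\xi=\xi_-$ otherwise. These multipliers are lognormal, with
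$$\mathbb E\xi_\pm^p=e^{v_\pm p(p-1)/2},\qquad v_\pm=\tau g_1(\mp1)^2>0.$$
After a reflection we may assume that $v_+\le v_-$.

A *tree of depth $k$* is the following program on $2^k$ disjoint pairs of nodes, with one arc per slot. First, in each pair, one node listens to the other. The listeners are then paired up and the operation is repeated, until a single listener, the *root*, remains.

Let $Y_k$ be the final state of the root when the first listeners start at $1$ and their partners at $0$. In law,
$$Y_0=\xi_+,\qquad Y_{k+1}=Y'+\xi(Y-Y'),$$
where $Y$ and $Y'$ are independent copies of $Y_k$.

*The laws of the $Y_k$ are not tight.* Let $\nu$ be the sum of the law of $\xi_+$ and the restriction to $(0,\infty)$ of the law of $1-\xi_-$. Put $\Lambda(p)=\int w^p\nu(dw)$. For $p=0$ and for $p\ge1$ we have $\Lambda(p)>\mathbb E\xi_+^p\ge1$. For $0<p<1$,
$$\Lambda(p)\ge\mathbb E\big[\xi_-^p+((1-\xi_-)^+)^p\big]>1.$$
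Since $\Lambda$ is continuous and tends to infinity, $\inf_{p\ge0}\Lambda(p)>1$. By (2), there is $m$ with $\nu^{\otimes m}\{\prod w_l\ge1\}>2$. The product has no atoms. So, for small $\eta>0$, the restriction $\nu_\eta$ of $\nu$ to $[\eta,1/\eta]$ satisfies
$$(1-\eta)^m\,\nu_\eta^{\otimes m}\Big\{(1-\eta)^m\prod_lw_l\ge1\Big\}\ge2. \tag{6}$$

Suppose that $\mathbb P(|Y_k|\le R)\ge1-\eta$ for all $k$. Put $F_k(r)=\mathbb P(Y_k>r)$, and let $r\ge R/\eta^2$. Consider the two events

- $|Y'|\le R$, $\;w:=\xi_+\in[\eta,1/\eta]$, and $Y>r/((1-\eta)w)$;
- $|Y|\le R$, $\;w:=1-\xi_-\in[\eta,1/\eta]$, and $Y'>r/((1-\eta)w)$.

They are disjoint, and on each of them $Y_{k+1}>r/(1-\eta)-R/\eta\ge r$. Therefore
$$F_{k+1}(r)\ge(1-\eta)\int F_k\Big(\frac r{(1-\eta)w}\Big)\nu_\eta(dw).$$
Starting from $r=R/\eta^{m+2}$, this inequality can be iterated $m$ times. With (6), it gives $F_{k+m}(r)\ge2F_k(r)$ for every $k$. This is impossible, since $F_0(r)>0$. So the laws are not tight, and in particular
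$$\sup_k\mathbb E\log^+|Y_k|=\infty. \tag{7}$$

*The network.* Let $P$ consist of node 1 and $2^{k+1}$ other nodes, and let $Q$ consist of node 2 and $2^{k+1}$ other nodes. Put $D=x_1-x_2$. In $\mathcal F$, every other node of $P$ listens once to node 1, and every other node of $Q$ listens once to node 2. Since $\mathbb E\sqrt{\xi_\pm}<1$, (H1) holds.

In $\mathcal A$, the other nodes run two disjoint trees of depth $k$. Each initial pair has one node in each pool. The listeners belong to $P$ in the first tree and to $Q$ in the second. Then node 1 listens to each root in turn, and finally node 2 listens to node 1. Every node has a directed path to node 1, and node 1 reaches every node. So the resulting periodic network is connected.

Only the last three slots change $D$. When node 1 listens to a root in state $y$, Lemma 2 gives
$$|D_{\rm new}|\succeq\max(|D_{\rm old}|,|y-x_2|).$$
The last slot multiplies $D$ by $\xi_\pm$. This proves (H2).

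If one pool starts at $1$ and the other at $0$, then one of the roots has the law of $Y_k$. The same estimates give $\mathbb E\log|D(\mathcal AX)|\ge\mathbb E\log^+|Y_k|-C_2$, with $C_2$ independent of $k$. By (7), (H3) holds for some $k$. Lemma 3 now contradicts (b).

After a reflection, we may from now on assume that
$$g_1(1)=0\ne g_1(-1). \tag{8}$$
The remaining counterexamples are undirected and switch only at multiples of $\tau$, so they serve for both (a) and (b).

**Step 2: $g_d$ has no zero in $(-\infty,0]^d\setminus\{0\}$.** Suppose that $y$ is such a zero. Take a fixed undirected star with its center at $0$ and its leaves at $y_1,\dots,y_d$. The center is silent, and by (8) so are the leaves. This rest point is not a consensus.

**Step 3: $g_d$ vanishes on $[0,\infty)^d$.** Suppose that $g_d(y^*)\ne0$ for some $y^*\in[0,\infty)^d$. We build a network that turns upward overshoots into downward moves.

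By (8), a slot with a single link leaves the lower endpoint fixed. It multiplies the offset of the upper endpoint from the lower one by a lognormal variable $\xi$ of mean one.

A *sweep* of a set $J$, with $|J|\ge2$, consists of one round for each $j\in J$. In that round, $j$ is linked to each other node of $J$, one link per slot. A node $o$ that attains $\mu=\min_Jx_i$ never moves during the sweep. In the round of $o$, the other offsets $x_i-\mu$ are multiplied by independent copies of $\xi$. This has two consequences.

(i) The offsets are nonnegative martingales, so a sweep multiplies each $\mathbb E\sqrt{x_i-\mu}$ by at most $\mathbb E\sqrt\xi<1$.

(ii) Suppose that a program acts only on $J$ and starts with a sweep of $J$. Then its outputs $x_i'$ satisfy $|x_i'-c|\succeq|\mu-c|$, uniformly over $i\in J$ and constants $c\ne\mu$.

To prove (ii), let $\lambda$ be the geometric mean of the multipliers in the round of $o$. It is lognormal, and it is independent of their ratios and of the earlier slots. The later slots commute in law with dilations about $\mu$. Hence $x_i'$ has the law of $\mu+\lambda Z$, with $Z$ independent of $\lambda$. Lemma 2 applies conditionally on $Z$.

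*The network.* Each pool consists of $M$ *teams* of $d+1$ nodes, and $D=\min_Px_i-\min_Qx_i$. The program $\mathcal F$ sweeps $P$ and then $Q$. By (i), it satisfies (H1). The program $\mathcal A$ has three stages.

1. Run $\mathcal F$.
2. Activate the links of a perfect matching between $P$ and $Q$, one per slot.
3. For each team in turn, sweep the team, and then connect it for one slot as an undirected star with $d$ leaves.

The resulting periodic network is connected.

*Verification of (H2).* Let $\Delta=\min_{i\in P,\,j\in Q}|x_i-x_j|$. In stage 1, consider the sweep of the pool with the lower minimum. Every node of the other pool is at distance at least $|D(X)|$ from that minimum. By (ii), after this sweep $\Delta\succeq|D(X)|$.

Each later operation satisfies $\Delta_{\rm new}\succeq\Delta_{\rm old}$. For the sweep of a pool, or the turn of a team, this follows from (ii), with $c$ ranging over the states of the other pool. For a matching link $\{i,j\}$ it follows from Lemma 2, since $|x_i-x_j|\ge\Delta_{\rm old}$. Finally, $|D|\ge\Delta$ at every state. This proves (H2).

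*Verification of (H3).* Let one pool start at $1$ and the other at $0$. Stage 1 does nothing, and the lower pool never moves. After stage 2, the nodes of the upper pool are independent copies of $\xi$. Hence
$$|D(\mathcal AX)|=|\min(Z_1,\dots,Z_M)|,$$
where $Z_l$ is the final minimum of the $l$-th upper team. The $Z_l$ are independent, with a common law that does not depend on $M$. By (H2) with $M=1$, we have $\mathbb E\log^-|Z_1|<\infty$.

We claim that $\pi:=\mathbb P(Z_1<-2)>0$. Start the star with its center at $0$ and its leaves at $y^*$. The center is a nonconstant martingale of mean zero, so it ends below zero with positive probability. After dilating $y^*$, it ends below $-2$ with positive probability. By continuity, the same holds from a neighborhood of $(0,y^*)$.

The state of a team just before its star slot has full support in $[0,\infty)^{d+1}$. Indeed, this is true after stage 2, and all multipliers in the sweep can be arbitrarily close to $1$. The claim follows.

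Separating the event that some $Z_l<-2$ from its complement, we obtain
$$\mathbb E\log|D(\mathcal AX)|\ge\big(1-(1-\pi)^M\big)\log2-M(1-\pi)^{M-1}\,\mathbb E\log^-|Z_1|.$$
This is positive for large $M$. Lemma 3 then contradicts both (a) and (b).

Steps 2 and 3 give (4), and the proof of Theorem 1 is complete. ∎

### Example: Laplacian-like noise

Let $g_d(y)=\sum_k(\alpha y_k^+-\beta y_k^-)$, so that (1) corresponds to $\alpha=\beta=\sigma^*$. This law works on every connected network if and only if exactly one of $\alpha$ and $\beta$ is zero. If both are nonzero, however small their ratio, then the disagreement grows exponentially on some undirected periodic connected network.

## 5. Remarks

- No noise law satisfying (a) treats high and low values symmetrically, and none computes the average.
- Diffusive coupling needs only a spanning tree, uniformly over time [8]. No noise law has this property, even on periodic networks. Such a law would be rectified, say of min type, and a follower starting below its leader would never move.
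- Switching cannot in general be dropped from (a). On a fixed connected undirected graph, (1) decouples into geometric Brownian motions and gives consensus.
- The counterexamples depend on the law and may be large. A law that is not rectified can still work on a particular network.
- Every $x_i$ in (3) is a martingale, so distinct initial states never reach consensus in mean. A node can approach a target only by risking a large excursion away from it. Rectification prevents such excursions from displacing the target.

## 6. Inducing synchronization through rectified noise

We now use the min-type intensity
$$r_i=\max_{j\in\mathcal N_i(t)\cup\{i\}}(x_i-x_j),$$
and first consider scalar nodes:
$$dx_i=f(t,x_i)\,dt+\sigma^*r_i\,db_i. \tag{9}$$
Throughout this section, $f$ is continuous and has a continuous Jacobian in $x$. The hypotheses of Theorems 3 and 4 imply the usual monotone growth condition, so solutions are global [2].

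**Theorem 3.** *Assume that:*

1. *$(x-y)(f(t,x)-f(t,y))\le K_f(x-y)^2$ for all $x,y\in\mathbb R$ and $t\geq0$;*
2. *there are $\theta>0$, $t_0\ge0$ and a strongly connected digraph on the nodes, each arc of which is active for a time at least $\theta(t-s)-t_0$ in every interval $[s,t]$.*

*Then $m=\min_ix_i$ solves $\dot m=f(t,m)$, and*
$$\limsup_{t\to\infty}\frac1t\log\delta(X(t))\le K_f-\frac{\theta(\sigma^*)^2}2\qquad\text{a.s.} \tag{10}$$
*On a fixed strongly connected digraph one can take $\theta=1$. In that case, equality holds for $f(t,x)=K_fx$ whenever $\delta(X(0))>0$.*

*Proof.* Since $0\le r_i\le x_i-m$, Lemma 1 gives $\dot m=f(t,m)$. By Hypothesis 1, each $z_i=e^{-K_ft}(x_i-m)$ is a nonnegative supermartingale. An initial minimizer $o$ therefore has $z_o\equiv0$. In the digraph of Hypothesis 2, take a tree of shortest paths from $o$.

**Estimate along an arc.** Let $j$ be the parent of $i$, and let $A(s,t)$ be the time for which $j\to i$ is active in $[s,t]$. Fix $p\in(0,1)$ and put $\alpha=p(1-p)(\sigma^*)^2/2$. While the arc is active, $e^{-K_ft}r_i\ge(z_i-z_j)^+$. For $z_i>0$,
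$$z_i^{p-2}\big((z_i-z_j)^+\big)^2\ge z_i^p-2z_j^p,$$
because $((1-u)^+)^2\ge1-2u^p$ for all $u\ge0$.

Apply Itô's formula to $e^{\alpha A(0,t)}z_i^p$ up to the first zero of $z_i$, after which $z_i$ stays at zero. Localization and Fatou's lemma show that $u_i=\mathbb Ez_i^p$ satisfies
$$u_i(t)\le e^{-\alpha A(0,t)}u_i(0)+2\alpha\int_0^te^{-\alpha A(s,t)}u_j(s)\,ds. \tag{11}$$

**Conclusion.** By induction along the tree, $u_i(t)$ is at most a polynomial in $t$ times $e^{-\alpha\theta t}$. Since $z_i^p$ is a supermartingale, the maximal inequality and the Borel–Cantelli lemma give $\limsup t^{-1}\log z_i\le-\alpha\theta/p$ a.s. Letting $p\downarrow0$ proves (10).

On a fixed graph with $\delta(X(0))>0$, some node $i$ with $x_i(0)>m(0)$ listens to an initial minimizer. Then $r_i=x_i-m$ at all times. For $f=K_fx$, this difference is a geometric Brownian motion with exponent $K_f-(\sigma^*)^2/2$. ∎

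Thus, for scalar nodes, $(\sigma^*)^2>2K_f$ synchronizes every fixed strongly connected digraph. For comparison, take an undirected path and $f=K_fx$ with $K_f>0$. The law (1) alone then requires $(\sigma^*\lambda_2)^2>2K_f$, where the algebraic connectivity satisfies $\lambda_2\le\pi^2/N^2$. So its $(\sigma^*)^2$ must grow like $N^4$.

The transient is also controlled. On a fixed digraph of diameter $d_{\mathcal G}$, iterating (11) gives $u_i(t)\le\delta(X(0))^pe^{-\alpha t}\sum_{k<d_{\mathcal G}}(2\alpha t)^k/k!$. For $f=0$ and $p=1/2$, it follows that
$$\mathbb E\sqrt{\delta(X(t))}\le N\,4^{d_{\mathcal G}}e^{-(\sigma^*)^2t/16}\sqrt{\delta(X(0))}.$$
A given relative accuracy is therefore reached, with a given confidence, in time $O((d_{\mathcal G}+\log N)/(\sigma^*)^2)$.

We next return to the two-layer setting of [1], with $x_i\in\mathbb R^n$. Let $\mathcal C_i(t)$ be the neighbors of $i$ in an arbitrary undirected communication network, and let $\sigma\ge0$. We rectify each coordinate separately, so that $r_i^k$ is $r_i$ computed from the $k$-th coordinates:
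$$dx_i^k=\Big[f^k(t,x_i)+\sigma\sum_{j\in\mathcal C_i(t)}(x_j^k-x_i^k)\Big]dt+\sigma^*r_i^k\,db_i. \tag{12}$$

**Theorem 4.** *Assume that:*

1. *there are constants $K_{kl}\ge0$ with $\partial f^k/\partial x^k\le K_{kk}$ and $|\partial f^k/\partial x^l|\le K_{kl}$ for $l\ne k$;*
2. *the noise layer, which may switch arbitrarily, is strongly connected at every instant;*
3. *$\chi:=(\sigma^*)^2\big(\varrho+(1-\varrho)/N\big)>2N^2K$, where $K=\max_l\sum_kK_{kl}$.*

*Then (12) achieves complete stochastic synchronization.*

*Proof.* Let $m^k$ and $R^k$ be the minimum and the range of the $k$-th coordinates. Put $R=\sum_kR^k$ and $\Sigma=\sum_{i,k}(x_i^k-m^k)$, so that $R\le\Sigma\le NR$. The set $\{\Sigma=0\}$ is invariant, so we work while $\Sigma>0$. Lemma 1 applies to each $m^k$.

**Estimate of the drift.** The communication terms sum to zero over the nodes and are nonnegative at a minimizer. Hence they do not increase $\Sigma$. If $x_j^k=m^k$, then $f^k(t,x_i)-f^k(t,x_j)\le\sum_lK_{kl}R^l$. So the drift of $\Sigma$ is at most $NKR$.

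**Estimate of the diffusion.** Summing along a simple path from a lowest to a highest node gives $\sum_ir_i^k\ge R^k$. With $a_i=\sum_kr_i^k$, the Cauchy–Schwarz inequality yields
$$\frac{d\langle\Sigma\rangle}{dt}=(\sigma^*)^2\Big[\varrho\Big(\sum_ia_i\Big)^2+(1-\varrho)\sum_ia_i^2\Big]\ge\chi R^2.$$

Put $u=R/\Sigma\in[1/N,1]$. By Hypothesis 3, the drift of $\log\Sigma$ is at most
$$u\,(NK-\chi u/2)\le K-\chi/(2N^2)<0.$$
Its diffusion coefficient is bounded, since $\sum_ia_i\le\Sigma$. The strong law completes the proof. ∎

### Example: FitzHugh–Nagumo oscillators

Consider the nodes used in [1], with $b\ge0$ and $c>0$:
$$\dot v=c\,(v+w-v^3/3+u(t)),\qquad\dot w=-(v-a+bw)/c.$$
The cubic term only lowers a diagonal entry of the Jacobian, so we can take $K=c+1/c$. By Theorem 4, independent sources with $(\sigma^*)^2>2N^3(c+1/c)$ synchronize the network under arbitrary switching among strongly connected noise layers. No communication layer is needed. With a common source, $N^3$ can be replaced by $N^2$. We do not claim that these constants are optimal.

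## 7. Application to collective decision making

In a drift-diffusion model, $x_i$ is the evidence accumulated by agent $i$. Suppose that the agents share a constant drift $\beta$ and influence one another only through a noise law. Subtracting $\beta t$ gives (3). By Theorem 1, if the law guarantees agreement under every periodic connected pattern of meetings, then the group always adopts the view of its most pessimistic member, or always that of its most optimistic one.

For the bistable drift $f(x)=x-x^3$ of [1], we have $K_f=1$. Consider (9) on a fixed strongly connected digraph, with $(\sigma^*)^2>2$. By Theorem 3, every agent converges a.s. to the sign of $\min_ix_i(0)$. The group therefore chooses $+1$ exactly when all its members initially favor $+1$, and a single member with a negative initial state imposes $-1$.

## 8. Conclusions

We have characterized the anonymous, memoryless, Lipschitz and scale-invariant noise laws that bring scalar agents to consensus on every connected switching network. They are the rectified laws, and they compute the minimum or the maximum. One of them synchronizes scalar one-sided Lipschitz nodes on all fixed strongly connected digraphs at the same sharp threshold, without a common noise source.

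Three questions remain open. The first is whether fixed digraphs alone force rectification. The second is whether undirected networks with a prescribed dwell time do so. The third is the full characterization for vector states, where Theorem 2 gives only an obstruction.

## Appendix

**Proof of (5).** By homogeneity, take $q=1$. Put $\Psi=\sum_iw_i^{-1/2}$ and $s_i=|e_i|^2+1$. Since $\sum_j|x_i-x_j|^2=Ns_i$, we have $\sum_{i<j}\ell_{ij}=N\sum_is_i\beta_i$. Moreover,
$$\sum_is_i=2N,\qquad\sum_is_iw_i^{-1/2}=\Phi+(1-\varepsilon)\Psi,\qquad\varepsilon\Psi\le\Phi,\qquad\Phi\ge N\varepsilon^{3/4}.$$
Differentiation gives
$$\nabla_i\Phi=\frac32\Big[w_i^{-1/2}e_i-\frac1N\sum_kw_k^{-1/2}e_k+\frac{\varepsilon\Psi}Ne_i\Big].$$
We have $|e_k|\le w_k\le\sqrt{2N}$, $|e_i|^2\le N$ and $N^{-1}\sum_kw_k^2\le2$. Hence
$$|\nabla_i\Phi|^2\le7\big(\sqrt{2N}+2+\varepsilon^2\Psi^2/N\big).$$
Combining these estimates,
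$$\sum_is_i\beta_i\ge\frac{3c^2}{32}+\Big(\frac{3c^2}{32}(1-\varepsilon)-14C^2\varepsilon\Big)\frac\Psi\Phi-\frac{14C^2(\sqrt{2N}+2)}{\varepsilon^{3/2}N}.$$
Choose $\varepsilon$ so that the coefficient of $\Psi/\Phi$ is nonnegative. Then choose $N\ge4C/c$ so that the last fraction is at most $c^2/32$. This gives (5). ∎
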